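# Sharp Thresholds for the Effect of Unknown Means in Normal-Reference Covariance Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal-reference tests for two high-dimensional covariance matrices rely on mean estimation having no first-order effect. Wang (2026) justified this when a trace ratio $\kappa$ stays bounded. We determine how fast $\kappa$ may grow, assuming sample sizes of common order $n$ and bounded kurtosis of centered quadratic forms. The dimension and spectrum are unrestricted.

Under the null hypothesis, the normal reference for the Li–Chen statistic is valid if and only if $\kappa=o(n)$. Beyond this range, no quadratic polynomial in Gaussian variables approximates the statistic. Wang's block estimate of the variance, with any fixed number of partitions, is ratio consistent if and only if $\kappa=o(\sqrt n)$.

The threshold $n$ also limits every other test. We construct a test that keeps asymptotic level $\alpha$ for all $\kappa$ and agrees asymptotically with the known-mean Frobenius test when $\kappa=o(n)$. Conversely, take null populations with $\kappa/n$ bounded away from zero, and let the kurtosis bound hold for all quadratic polynomials in one group. At some nearby alternatives, every uniformly valid test is then asymptotically less powerful than the known-mean test. If $\kappa/n\to\infty$, its limiting power is at most $\alpha$, while the known-mean test is consistent. For an equicorrelated model with a binary factor, the two thresholds are $p\asymp n$ and $p\asymp n^2$.

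## 1 Introduction

In a comparison of covariance matrices, the population means are nuisance parameters that are usually regarded as harmless. The theory is developed for observations centered at the true means. Centering at the sample means is then shown to make no first-order difference. This paper determines when that step is possible.

Let $X_{i1},\ldots,X_{in_i}$, $i=1,2$, be independent random samples from laws $P_i$ on $\mathbb R^p$, with unknown means $\mu_i$ and covariance matrices $\Sigma_i$. The problem is to test
$$H_0:\Sigma_1=\Sigma_2\quad\text{against}\quad H_1:\Sigma_1\ne\Sigma_2 .$$
The dimension and the laws may depend on $n=\min(n_1,n_2)$. Put $\epsilon_{ij}=X_{ij}-\mu_i$, and let $\Omega_i$ be the covariance operator of the feature $\epsilon_{i1}\epsilon_{i1}^\top$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, $\|\cdot\|_q$ for the $L^q$ norm, and $d_{\rm K}$ for Kolmogorov distance.

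Li and Chen (2012) gave an unbiased, translation-invariant estimator of $\|\Sigma_1-\Sigma_2\|^2$ and proved its asymptotic normality for diffuse spectra. Wang and Xu (2022) found the possible limits of quadratic mean statistics under arbitrary spectra. Wang, Zhu and Zhang (2024) calibrated a covariance test by replacing the features with Gaussian vectors, which gives the *normal reference*. More recently, Chakraborty and Das (2026) obtained Gaussian approximations for norms of nondegenerate U-statistics. Shu and Zhu (2026) controlled sample centering when the entries of the features have variances bounded below.

The closest work is Wang (2026), who developed a feasible $F$-type calibration of the Li–Chen statistic with no restriction on $p/n$. Besides a kurtosis bound, its size and power results require that
$$\kappa=\frac{\|\Sigma_1\|^2+\|\Sigma_2\|^2}{\|\Omega_1\|+\|\Omega_2\|}\tag{1}$$
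be bounded. That condition is sufficient. It leaves open whether the reference, the trace estimators or the testing problem itself breaks down for large $\kappa$.

For comparable sample sizes and under the same kurtosis bound, we locate all three breakdowns. The trace estimators fail at $\kappa\asymp\sqrt n$, and the reference fails at $\kappa\asymp n$. The main result is that $\kappa\asymp n$ is also the point at which no uniformly valid test can retain the power available with known means. This lower bound needs the kurtosis bound for all quadratic polynomials in one group. It is matched by a test that needs no condition on $\kappa$.

The scalar origin of the phenomenon is classical: the sample variance is a degenerate U-statistic at a symmetric two-point law (Serfling, 1980; Afendras, Papadatos and Piperigou, 2020). Hermite limits for degenerate statistics go back to Rubin and Vitale (1980), and Chen and Fang (2019) study inference under first-order degeneracy. We show that, in every dimension, a dominant and nearly two-point principal component is the only cause of a large $\kappa$.

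Section 2 states the results. Section 3 evaluates them for Gaussian mixtures, and Section 4 concludes. All proofs are in the appendices.

## 2 Main results

### 2.1 Test statistics and assumptions

Let $\mathcal P(K)$ consist of the laws with finite eighth moments such that
$$\mathbb E(f-\mathbb Ef)^4\le K(\operatorname{Var}f)^2\tag{2}$$
for every quadratic form $f=\epsilon^\top A\epsilon$ in the centered observation. This is the moment condition of Wang (2026). Let $\mathcal Q(K)\subset\mathcal P(K)$ require (2) for every polynomial of degree at most two. A centrally symmetric law in $\mathcal P(K)$ belongs to $\mathcal Q(K')$ for some $K'$ depending only on $K$. This follows from Lemma A.1, because linear and quadratic forms are then uncorrelated.

**Assumption 1.** For fixed $K$ and $c_*$, we have $P_1,P_2\in\mathcal P(K)$, $n\to\infty$ and $\max(n_1,n_2)\le c_*n$. The operators $\Omega_1,\Omega_2$ are not both zero.

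Put $Y_{ij}=\epsilon_{ij}\epsilon_{ij}^\top-\Sigma_i$, $e_i=n_i^{-1}\sum_jY_{ij}$, $\Delta=\Sigma_1-\Sigma_2$ and $\delta=\|\Delta\|^2$. With $(n)_k$ denoting a falling factorial, the known-mean statistic is
$$U^o=\sum_{i=1}^2\frac1{(n_i)_2}\sum_{j\ne k}(\epsilon_{ij}^\top\epsilon_{ik})^2-\frac2{n_1n_2}\sum_{j,k}(\epsilon_{1j}^\top\epsilon_{2k})^2=U_0+2\langle\Delta,e_1-e_2\rangle+\delta .\tag{3}$$
Here $U_0$ is obtained by replacing each $(\epsilon^\top\epsilon')^2$ by $\langle Y,Y'\rangle$. The normal reference $U^*$ is $U_0$ computed from independent $N(0,\Omega_i)$ features. Define
$$V=\frac{\Omega_1}{n_1}+\frac{\Omega_2}{n_2},\qquad b=\operatorname{tr}V,\qquad J=\|V\|^2,\qquad R=\sum_i\frac{\|\Omega_i\|^2}{n_i^2(n_i-1)},$$
$$a^2=\operatorname{Var}U_0=2(J+R),\qquad g=\frac{\|\Sigma_1\|^2+\|\Sigma_2\|^2}{n^2}.$$
Under Assumption 1, $g/a\asymp\kappa/n$.

For a matrix or operator $H$ with singular values $\ell_1(H)\ge\ell_2(H)\ge\cdots$, let
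$$\zeta(H)=\sum_r\ell_r(H)(Z_r^2-1),$$
where $Z_0,Z_1,\ldots$ are independent standard normal variables. Let $q_\beta(H)$ be the upper $\beta$ quantile of $\zeta(H)$. Fix $0<\alpha<1$. The *oracle test* rejects when $U^o>q_\alpha(V)$. Under Assumption 1, it has asymptotic size $\alpha$ for every spectrum and is consistent when $\delta/a\to\infty$. Theorem 4 shows that knowing the means suffices to implement it asymptotically.

With $S_i$ the unbiased sample covariance matrix, the Li–Chen statistic is
$$T=D_1+D_2-2\operatorname{tr}(S_1S_2),\qquad D_i=\frac1{4(n_i)_4}\sum_{j,k,l,m}^{\ne}\{(X_{ij}-X_{ik})^\top(X_{il}-X_{im})\}^2,$$
where the sum is over distinct indices. Wang's ratio is $F=1+T/B$, with $B=\|S_1-S_2\|^2-T$.

### 2.2 The trace ratio

For one population with $\Sigma\neq0$, let $\lambda$ be the largest eigenvalue of $\Sigma$ and $u$ a corresponding unit eigenvector. Set
$$z=u^\top\epsilon/\sqrt\lambda,\qquad \gamma=\operatorname{Var}(z^2),\qquad \rho=(1-\lambda^2/\|\Sigma\|^2)^{1/2}.$$

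**Proposition 1 (Order of the trace ratio).** If the fourth moments are finite, then
$$\|\Omega\|/\|\Sigma\|^2\ge\max\{\sqrt{2/3}\,\rho,\ (1-\rho^2)\gamma\}.$$
For laws in $\mathcal P(K)$, we have $\|\Omega\|/\|\Sigma\|^2\asymp\rho+\gamma$, with constants depending only on $K$. In particular, under $H_0$ and Assumption 1,
$$\kappa^{-1}\asymp\rho+\gamma_1+\gamma_2 .$$

Thus Wang's trace condition holds automatically unless one eigenvalue carries almost all of $\|\Sigma\|^2$. Under $H_0$, $\kappa$ diverges exactly when this happens and the standardized leading component approaches a fair sign in both groups. Each population then consists of two balanced, well-separated clusters along $u$.

### 2.3 Range of the normal-reference approximation

**Theorem 1 (Sharp range of the reference).** Under $H_0$ and Assumption 1, the following are equivalent.

(a) $\kappa=o(n)$.

(b) $d_{\rm K}(T,U^*)\to0$.

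(c) There are polynomials $Q_n$ of degree at most two in finitely many Gaussian variables, with deterministic coefficients, such that $d_{\rm K}(T,Q_n)\to0$.

The equivalence holds for each individual sequence of populations. When (a) fails, no choice of weights or shift repairs a weighted chi-square approximation. Mean estimation then contributes a quartic term whose tail is too heavy.

### 2.4 Estimation of the approximation parameters

Wang (2026) divides group $i$, independently of the data, into $L_i=\lfloor n_i/4\rfloor$ disjoint blocks of four. For a block $(X_1,\ldots,X_4)$, put $x=(X_1-X_2)/\sqrt2$, $x'=(X_3-X_4)/\sqrt2$ and
$$\mathcal K=(xx^\top-x'x'^\top)^{\otimes2}-\tfrac12(xx'^\top+x'x^\top)^{\otimes2}.$$
Then $\mathbb E\mathcal K=\Omega_i$. Averaging $\operatorname{tr}(\mathcal K\mathcal K')$ over pairs of distinct blocks from groups $i$ and $j$ gives an unbiased estimate $\widetilde t_{ij}$ of $\operatorname{tr}(\Omega_i\Omega_j)$. Let $\bar t_{ij}$ be its average over $N$ fixed partitions; Wang's procedure $F_{20}$ has $N=80$. Set
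$$\widehat J=\sum_{i,j}\frac{(\bar t_{ij})_+}{n_in_j},\qquad\widehat R=\sum_i\frac{(\bar t_{ii})_+}{n_i^2(n_i-1)}.$$

The *block $F$ test* rejects when $B,\widehat J,\widehat R>0$ and $F$ exceeds the upper $\alpha$ quantile of the $F$ distribution with $B^2/\widehat J$ and $B^2/\widehat R$ degrees of freedom. Let $f_\alpha$ be the corresponding quantile for $b^2/J$ and $b^2/R$. Let $\varepsilon_{\rm WS}$ be the Kolmogorov distance between this last $F$ distribution and the law of the ratio computed from centered Gaussian features. Wang shows that $\varepsilon_{\rm WS}\to0$ if $\operatorname{tr}(V^3)/J^{3/2}\to0$.

**Theorem 2 (Sharp range of the block estimates).** Suppose that Assumption 1 holds and $N$ is fixed.

(a) If $\kappa=o(\sqrt n)$, then $\widehat J/J$, $\widehat R/R$ and $B/b$ tend to one in probability. Moreover, the rejection probability of the block $F$ test

- is within $\varepsilon_{\rm WS}+o(1)$ of $\alpha$ under $H_0$;
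- equals $\mathbb P\{U^*+\delta>b(f_\alpha-1)\}+o(1)$ if $\delta=O(a)$ and $\langle\Delta,V\Delta\rangle=o(a^2)$;
- tends to one if $\delta/a\to\infty$.

(b) Under $H_0$, $\widehat J/J\to_{\rm p}1$ only if $\kappa=o(\sqrt n)$.

Part (a) extends Wang's size, local-power and consistency results from $\kappa=O(1)$ to $\kappa=o(\sqrt n)$. Section 3 gives examples between the two thresholds in which the size tends to $0$ or to about $0.534$.

### 2.5 A lower bound for all tests

Call a sequence of possibly randomized tests *valid* if the upper limit of its maximal rejection probability is at most $\alpha$. The maximum is over pairs in $\mathcal P(K+1)$ with $\Sigma_1=\Sigma_2$ and $a>0$. Write $AP$ for the image of $P$ under $x\mapsto Ax$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 3 (Cost of unknown means).** Let $(P_1,P_2)$ be any sequence of null pairs with common covariance $\Sigma$ satisfying Assumption 1. Suppose that $P_1\in\mathcal Q(K)$ and $\liminf\kappa/n>0$. Let $0<w_n\to w\in[0,\infty)$.

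There are symmetric matrices $A_n$ with $\|A_n-I\|_{\rm op}=O(n^{-1/2})$ such that the alternative $(P_1,A_nP_2)$ satisfies Assumption 1 and
$$\{1+o(1)\}\,w_n^4\|\Sigma\|^2/n_1^2\le\delta=O(g).$$
Its values of $a$, $g$ and $\kappa$ are asymptotically equivalent to those of $(P_1,P_2)$. At this alternative, every valid sequence of tests satisfies
$$\limsup\mathbb P(\text{reject})\le\Phi(w-z_{1-\alpha}).\tag{4}$$
For (4), validity is needed only at null pairs with $\kappa\le n_1/w_n^2$.

The proof changes the cluster proportions in the first group by order $n^{-1/2}$. This moves the mean and changes the covariance by order $\|\Sigma\|/n$. Without knowledge of the mean, the change cannot be reliably distinguished from sampling variation in the proportions.

**Corollary 1 (Oracle power is unattainable).** Let $(P_1,P_2)$ satisfy the conditions of Theorem 3.

(a) If $\kappa/n\to\infty$, the alternatives can be chosen with $\delta/a\to\infty$ so that the oracle power tends to one, while every valid test has limiting power at most $\alpha$.

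(b) If $\kappa\asymp n$, they can be chosen with $\delta\asymp a$ so that the lower limit of the oracle power exceeds the upper limit of the power of every valid test by a fixed positive amount.

### 2.6 A test attaining the bound

Let $m=\lfloor n/6\rfloor$, and fix six disjoint subsamples of size $m$ in each group. Let $\widehat\mu_i$ be the mean of the first. Let $x_{ir}$ and $\widetilde x_{ir}$ be the $r$th observations of the second and third, each minus $\widehat\mu_i$. Define
$$M_r=\sum_{i=1}^2(2n_i)^{-1/2}(x_{ir}x_{ir}^\top-\widetilde x_{ir}\widetilde x_{ir}^\top),\qquad r=1,\ldots,m,$$
and form $M_r'$ in the same way from the last three subsamples. Put
$$H=\big(\langle M_r,M_t'\rangle/m\big)_{r,t\le m},\qquad\widehat a=\sqrt2\|H\|,\qquad\widehat g=(D_1+D_2)/n^2.$$
Let $H^o$ be $H$ computed with the true means. The proposed test uses the full-sample statistic $T$ and rejects when
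$$T>q_\alpha(H)+C_0\,\widehat g^{1/4}(\widehat a+\widehat g)^{3/4}.\tag{5}$$

Estimating a reference spectrum from a Gram matrix follows Koltchinskii and Giné (2000) and Gretton et al. (2009). Here the rows and columns use different observations, which avoids diagonal bias. The second term in (5) absorbs the effect of mean estimation.

**Theorem 4 (Matching upper bound).** There is a constant $C_0$, depending only on $\alpha$ and $c_*$, such that the following hold along every sequence satisfying Assumption 1.

(a) Under $H_0$, the test (5) has $\limsup\mathbb P(\text{reject})\le\alpha$.

(b) If $\kappa=o(n)$, it agrees with the oracle test with probability tending to one, under $H_0$ and under arbitrary alternatives.

(c) If $\delta/(a+g)\to\infty$, its power tends to one.

(d) For every $\kappa$, the known-mean rule $U^o>q_\alpha(H^o)$ agrees with the oracle test with probability tending to one.

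Since the sequence and $K$ are arbitrary, (a) shows that the test is valid. Over $\mathcal Q(K)$, Theorems 3 and 4 therefore identify $\kappa=o(n)$ as the exact range in which oracle power can be retained. They also show that the additional separation $g$ in (c) cannot be replaced by a quantity of smaller order.

## 3 Examples

Let $n_1=n_2=n$, and in both groups let
$$\epsilon=\xi\nu+\mathsf Z,\qquad\theta=\|\nu\|^2,\qquad p\to\infty,\qquad\theta/\sqrt p\to\infty,\tag{6}$$
where $\xi$ is a fair sign independent of $\mathsf Z\sim N_p(0,I)$. Put $\pi_0=\mathbb P(\chi_1^2\le1)$.

**Proposition 2 (Balanced Gaussian mixtures).** The following hold in model (6).

(a) The laws belong to $\mathcal Q(81)$, $\kappa\sim\theta/(2\sqrt p)$, and $\|V\|_{\rm op}/\|V\|\to0$. Hence $\varepsilon_{\rm WS}\to0$.

(b) If $\kappa/n\to\tau<\infty$, then
$$T/a\ \Rightarrow\ Z_0+\sqrt2\,\tau(Z_1^2-1)(Z_2^2-1).$$
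If $\kappa/n\to\infty$, then $\mathbb P\{T>q_\alpha(V)\}\to\pi_0^2+(1-\pi_0)^2\approx0.567$.

(c) Suppose that $\theta\asymp p$, $p/n\to\infty$, $\alpha<1/2$ and $N$ is fixed. Then the rejection probability of the block $F$ test tends to zero. This remains true if the second sample is multiplied by $(1+\eta_n)^{1/2}$ with $\eta_n=o(n^{-3/4})$.

(d) If $\theta=n$, $p=\lceil n^{1/4}\rceil$ and $N=1$, the size of the block $F$ test tends to $1-\pi_0^2\approx0.534$.

By (a), none of these failures is caused by moment matching. Also by (a), the alternatives of Corollary 1(b) satisfy both local conditions in Theorem 2(a) for this model. In (c), the test (5) is consistent as soon as $\eta_n^2\gg n^{-1}p^{-1/2}+n^{-2}$.

Taking $\nu=\sqrt{3/7}\,\mathbf 1_p$ gives a multiple of $0.7I+0.3\mathbf 1_p\mathbf 1_p^\top$. This is the spiked covariance of Wang (2026), now generated by a binary factor. Here $\kappa\sim3\sqrt p/14$, and Table 1 lists the consequences.

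**Table 1.** Limits for the equicorrelated model with a binary factor, for $p\to\infty$ and $\alpha<1/2$.

| Regime | Size of block $F$ test | Size of $T>q_\alpha(V)$ | Oracle power attainable by a valid test |
|---|---|---|---|
| $p\ll n$ | $\alpha$ | $\alpha$ | yes |
| $n\ll p\ll n^2$ | $0$ | $\alpha$ | yes |
| $p\gg n^2$ | $0$ | $0.567$ | no |

## 4 Concluding remarks

For comparable sample sizes and bounded quadratic kurtosis, Wang's trace condition can be relaxed to $\kappa=o(\sqrt n)$ for the block calibration and to $\kappa=o(n)$ for the reference. The first limit comes from the estimator and can be passed by changing it. The second belongs to the testing problem.

Three points are not settled. The lower bound assumes $P_1\in\mathcal Q(K)$, and we do not know whether it holds near every pair in $\mathcal P(K)$. The oracle Frobenius test is a benchmark, and we make no claim that its scale $a$ is minimax. Finally, $C_0$ has not been evaluated, and the finite-sample behavior of (5) has not been studied.

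## Appendix A. Preliminary results

Assumption 1 is in force, and positive constants $c,C$ do not depend on $n$ or $p$. Put $\omega=\|\Omega_1\|+\|\Omega_2\|$, so that $a\asymp\omega/n$. Define $\Gamma_i$ by $\langle A,\Gamma_iA\rangle=2\operatorname{tr}(A\Sigma_iA\Sigma_i)$ for symmetric $A$. Then $\|\Gamma_i\|\le2\|\Sigma_i\|^2$, and Jensen's inequality gives
$$\operatorname{tr}\Gamma_i=(\operatorname{tr}\Sigma_i)^2+\|\Sigma_i\|^2\le\operatorname{tr}\Omega_i+2\|\Sigma_i\|^2.\tag{A.1}$$

### A.1 Quoted results

A nonconstant Gaussian polynomial $Q$ of degree at most two satisfies
$$\|Q\|_4\le3\|Q\|_2,\qquad\mathbb P(|Q|>t\|Q\|_2)\le Ce^{-ct},\qquad\sup_x\mathbb P\{|Q-x|\le t\operatorname{sd}(Q)\}\le C\sqrt t,\tag{A.2}$$
with absolute constants (Janson, 1997, Chapters 5–6; Carbery and Wright, 2001).

We use four facts from Wang (2026), with the numbering of that paper. None of their proofs uses the trace condition.

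**(W1)** (Theorem A.1, Proposition A.2.) We have $d_{\rm K}(U_0,U^*)\to0$. Moreover, $U^*$ is distributed as $\zeta(V)$ plus a centered term of variance $2R\le2J/(n-1)$. By (A.2), it follows that $d_{\rm K}\{U_0,\zeta(V)\}\to0$.

**(W2)** (Proof of Corollary 1.) If $\|H_n\|\to1$ and $\ell_r(H_n)\to c_r$ for each $r$, then
$$\zeta(H_n)\Rightarrow\Big\{2\Big(1-\sum_rc_r^2\Big)\Big\}^{1/2}Z_0+\sum_rc_r(Z_r^2-1).$$
The limit is continuous and its support is a half-line or the whole line, so the quantiles converge.

**(W3)** (Lemma D.1 and its proof, Lemma A.2.) Define
$$v_i=-\frac1{(n_i)_2}\sum_{j\ne k}\epsilon_{ij}\epsilon_{ik}^\top,\quad A_{3i}=\frac1{(n_i)_3}\sum^{\ne}\epsilon_{ij}^\top Y_{ik}\epsilon_{il},\quad A_{4i}=\frac1{(n_i)_4}\sum^{\ne}(\epsilon_{ij}^\top\epsilon_{ik})(\epsilon_{il}^\top\epsilon_{im}).$$
Then $\operatorname{Cov}(v_i)=\Gamma_i/(n_i)_2$ and $T-U^o=\mathcal R+2\langle\Delta,v_1-v_2\rangle$, where
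$$\mathcal R=\sum_i(A_{4i}-2A_{3i})-2\langle e_1,v_2\rangle-2\langle v_1,e_2\rangle-2\langle v_1,v_2\rangle.$$
The known-mean denominator $B^o$ satisfies $B^o/b\to_{\rm p}1$, and
$$B-B^o=\sum_i\{2\langle e_i,v_i\rangle+\|v_i\|^2+2A_{3i}-A_{4i}\}.$$

**(W4)** (Appendix E.1.) Laws in $\mathcal P(K)$ satisfy $\mathbb E(t^\top\epsilon)^4\le(1+4K)(t^\top\Sigma t)^2$. With $\Lambda=\max_i\|\Omega_i+\Gamma_i\|\le(1+2\kappa)\omega$, the block variance bounds and Cauchy–Schwarz give
$$\mathbb E\{\operatorname{tr}(\mathcal K\Omega_j)\}^2\le C\Lambda^2\omega^2,\qquad\mathbb E\{\widetilde t_{ij}-\operatorname{tr}(\Omega_i\Omega_j)\}^2\le C(\Lambda^2\omega^2/n+\Lambda^4/n^2).$$

### A.2 Three lemmas

**Lemma A.1.** Let $y,y'$ be linear images of independent centered observations from laws in $\mathcal P(K)$, with covariances $\Psi,\Psi'$. Then
$$\|t^\top y\|_8^2\le Ct^\top\Psi t,\qquad\|y^\top y'\|_8^2\le C\operatorname{tr}(\Psi\Psi').$$

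*Proof.* For the first bound, apply (2) to $(t^\top y)^2$ and bound its variance by (W4). Conditioning on $y'$ then gives $\|y^\top y'\|_8^2\le C\|y'^\top\Psi y'\|_4$. Diagonalize $\Psi$, and use Minkowski's inequality and the first bound. ∎

**Lemma A.2.** With $C$ depending only on $c_*$,
$$\mathbb E(T-U^o)^2\le Cg(a+g+\delta),\qquad\mathbb E(T-\delta)^2\le C(a+g)(a+g+\delta).$$
If $g=o(b)$, then $B/b\to_{\rm p}1$.

*Proof.* Each term of $\mathcal R$ averages a kernel $\epsilon_j^\top Y_k\epsilon_l$ or $(\epsilon_j^\top\epsilon_k)(\epsilon_l^\top\epsilon_m)$ over distinct observations. These kernels integrate to zero in each argument. An average of order $r$ therefore has second moment at most $Cn^{-r}$ times that of its kernel.

The first kernel has second moment $\operatorname{tr}(\Gamma_i\Omega_{i'})/2\le Cn^3ga$, where $i,i'$ are the relevant groups. The second has second moment at most $n^4g^2$. Also $\operatorname{Var}\langle\Delta,v_i\rangle\le C\delta g$. This proves the first bound. The second follows because $\operatorname{Var}U^o=a^2+4\langle\Delta,V\Delta\rangle\le a^2+4\delta a$.

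For the denominator, note that $\sum_i\mathbb E\|e_i\|^2=b$, while (A.1) gives $\mathbb E\|v_i\|^2\le C(b/n+g)=o(b)$. Since $a\le2b$, the terms $A_{3i}$ and $A_{4i}$ are $o(b)$ in $L^2$. Now apply (W3). ∎

**Lemma A.3.** Let $U^{o*}$ be the last expression in (3) computed from Gaussian features. If $\delta=O(a)$, then $d_{\rm K}(U^o,U^{o*})\to0$.

*Proof.* Wang's proof of (W1) replaces one feature $Y$ at a time. It uses the facts that $U_0/a$ is affine in $Y$ and that its linear part has third absolute moment $O(n^{-3/2})$.

Passing to $U^o/a$ adds $\pm2\langle\Delta,Y\rangle/(n_ia)$ to that linear part. By (2), the added term has third absolute moment at most $C\{\delta\omega/(na)^2\}^{3/2}=O(n^{-3/2})$. Thus expectations of a smooth test function $f$ again differ by $O(n^{-1/2})\|f'''\|_\infty$. Since $\operatorname{Var}U^{o*}\ge a^2$, smoothing indicators and using the last bound in (A.2) proves the claim. ∎

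## Appendix B. The trace ratio and the reference

### B.1 Proof of Proposition 1

We use the tensor symmetrization familiar from the Welch and Sidel'nikov bounds. The norm $\|\Omega\|$ is the distance between the tensors with entries $\mathbb E(\epsilon_j\epsilon_k\epsilon_l\epsilon_m)$ and $\Sigma_{jk}\Sigma_{lm}$, where the subscripts denote coordinates. The first tensor is fully symmetric. The projection of the second onto the symmetric tensors averages the three pairings, and has squared norm $\{\|\Sigma\|^4+2\operatorname{tr}\Sigma^4\}/3$. Hence
$$\|\Omega\|^2\ge\tfrac23(\|\Sigma\|^4-\operatorname{tr}\Sigma^4)\ge\tfrac23\rho^2\|\Sigma\|^4.$$
Also $\|\Omega\|\ge\operatorname{Var}\{(u^\top\epsilon)^2\}=\lambda^2\gamma$. This proves the first assertion. In $\mathcal P(K)$ we have $\gamma\le4K$, so $\gamma\le(1-\rho^2)\gamma+4K\rho$. This gives the lower half of the second assertion.

For the upper half, write $\epsilon=\sqrt\lambda zu+y$, where $y\perp u$ and $\|\operatorname{Cov}y\|=\rho\|\Sigma\|$. Then
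$$\epsilon\epsilon^\top=\lambda z^2uu^\top+\sqrt\lambda z(uy^\top+yu^\top)+yy^\top.$$
In the positive semidefinite order, $\Omega$ is at most three times the sum of the covariances of these terms. Their norms are bounded as follows.

- The first equals $\lambda^2\gamma$.
- Cauchy–Schwarz and (W4) give $\operatorname{Cov}(zy)\preceq C\operatorname{Cov}y$, so the second is at most $C\lambda\rho\|\Sigma\|$.
- With $y'$ an independent copy, the third is at most $\{\mathbb E(y^\top y')^4\}^{1/2}\le C\rho^2\|\Sigma\|^2$.

Adding these bounds completes the proof. ∎

### B.2 Reduction to signs

Suppose that $H_0$ holds and $\kappa\to\infty$. Rescale both samples so that $\lambda=1$. By Proposition 1,
$$\|\Sigma\|\to1,\qquad\omega\sim2/\kappa,\qquad\rho+\gamma_1+\gamma_2=O(1/\kappa).$$
Let $s=\operatorname{sign}z$, with $\operatorname{sign}0=1$. Since $(z-s)^2\le|z^2-1|$, we have $\mathbb E(z-s)^8\le K\gamma^2\to0$. In particular, $\mathbb Es\to0$.

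For two distinct observations from either group, $\epsilon^\top\epsilon'=zz'+y^\top y'$. Lemma A.1 therefore gives
$$\|\epsilon^\top\epsilon'-zz'\|_8+\|zz'-ss'\|_8\to0.\tag{B.1}$$

### B.3 Proof of Theorem 1

If $\kappa=o(n)$, then $g=o(a)$, and Lemma A.2 gives $T-U^o=o_{\rm p}(a)$. Together with (W1) and (A.2), this proves (b). Clearly (b) implies (c).

Suppose that (a) fails. Pass to a subsequence with $\kappa\ge cn$ and $n_1/n_2\to r_0$, and take $\lambda=1$. Then $\omega$ and $\gamma_i$ are $O(1/n)$, and $a+g=O(n^{-2})$.

*Step 1: reduction to one dimension.* Let $\mathcal R'$ be $\mathcal R$ computed from the scalars $z_{ij}$. The kernels of $\mathcal R-\mathcal R'$ still integrate to zero in each argument. Those of order four have second moment $o(1)$ by (B.1).

For those of order three, use an eigenbasis of $\Sigma$, with eigenvalues $\lambda_r$ and first vector $u$. Their second moments are
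$$\sum_{(r,t)\ne(1,1)}\lambda_r\lambda_t\,\mathbb EY_{rt}^2\le(\|\Sigma\|^4-1)^{1/2}\omega=o(1/n),$$
where $Y_{rt}$ denotes an entry of $Y$. Thus $n^2(\mathcal R-\mathcal R')\to0$ in $L^2$.

*Step 2: expansion.* Put
$$G_i=n_i^{-1/2}\sum_jz_{ij},\qquad W_i=\sum_j(z_{ij}^2-1),\qquad\beta_i=\sqrt{n_i}\,\mathbb Ez_{i1}^3.$$
The $G_i$ tend to independent standard normal variables. Also $\beta_i^2\le n_i\gamma_i=\operatorname{Var}W_i=O(1)$.

Within one group, let $p_k=\sum_jz_j^k$. Then
$$\sum^{\ne}z_jz_kz_lz_m=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4,$$
$$\sum^{\ne}z_j(z_k^2-1)z_l=W_i(p_1^2-p_2)-2p_1(p_3-p_1)+2(p_4-p_2).$$
Here $p_2/n_i$ and $p_4/n_i$ tend to one in probability. Moreover, $n_i^{-1/2}(p_3-p_1)=\beta_i+o_{\rm p}(1)$, because $\mathbb Ez^2(z^2-1)^2\le C\gamma_i$.

Let $\mathrm{He}_2(x)=x^2-1$ and $\mathrm{He}_4(x)=x^4-6x^2+3$. Up to $o_{\rm p}(1)$ terms, the scalar quantities satisfy
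$$n_i^2A'_{4i}=\mathrm{He}_4(G_i),\quad n_i^2A_{3i}'=W_i\mathrm{He}_2(G_i)-2\beta_iG_i,\quad n_iv_i'=-\mathrm{He}_2(G_i),\quad n_ie_i'=W_i.$$
Consequently,
$$n_1^2(T-U^o)=\mathrm{He}_4(G_1)+r_0^2\mathrm{He}_4(G_2)-2r_0\mathrm{He}_2(G_1)\mathrm{He}_2(G_2)+E_n+o_{\rm p}(1),\tag{B.2}$$
where $|E_n|\le C(1+G_1^2+G_2^2)\sum_i(|W_i|+|\beta_i|)$.

*Step 3: comparison of tails.* Fix a large $x$. The Berry–Esseen theorem applies to $W_i$ by (2). Together with (W1) and (A.2), it gives
$$\limsup\mathbb P\big(|W_1|+|W_2|>x^{3/2}\ \text{or}\ n_1^2|U^o|>x^3\big)\le Ce^{-cx^3}.$$
The event $\{x\le G_1\le x+1,\ |G_2|\le1\}$ has limiting probability at least $ce^{-(x+1)^2/2}$. On this event, outside the exceptional event just bounded, (B.2) gives $n_1^2T\ge x^4-Cx^{7/2}+o_{\rm p}(1)$. Hence, for all large $x$,
$$\liminf\mathbb P(n_1^2T>x^4/2)\ge e^{-x^2}.\tag{B.3}$$

If (c) held, $n_1^2Q_n$ would be tight, since $n_1^2T$ is bounded in $L^2$. The Paley–Zygmund inequality and the first bound in (A.2) would then make $n_1^2Q_n$ bounded in $L^2$. The second bound would give $\mathbb P(n_1^2Q_n>x^4/2)\le Ce^{-cx^4}$, contradicting (B.3). ∎

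## Appendix C. The block calibration

### C.1 Proof of Theorem 2(a)

If $\kappa=o(\sqrt n)$, the mean-square errors in (W4) are $o(\omega^4)$. Averaging and taking positive parts preserve this bound. Since $J\asymp\omega^2/n^2$ and $R\asymp\omega^2/n^3$, both estimates are ratio consistent.

We also have $g=o(a)$ and $a\le2b$. Lemma A.2 therefore gives $B/b\to_{\rm p}1$ and $T-U^o=o_{\rm p}(a+\delta)$.

Wang (2026, Lemma A.3 and its proof) shows that $b(f_\alpha-1)=O(a)$ and that ratio-consistent degrees of freedom change the critical value by $o_{\rm p}(a/b)$. Thus, with probability tending to one, the test rejects exactly when
$$U^o+o_{\rm p}(a+\delta)>b(f_\alpha-1).$$
The local formula follows from (3), (W1) and (A.2). Consistency follows from $\operatorname{Var}U^o\le a^2+4\delta a$.

Under $H_0$, the Gaussian-feature ratio is $1+U^*/[b\{1+o_{\rm p}(1)\}]$. It therefore exceeds $f_\alpha$ with probability $\mathbb P\{U^*>b(f_\alpha-1)\}+o(1)$. This gives the size bound. ∎

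### C.2 Proof of Theorem 2(b)

Suppose that $\kappa\ge c\sqrt n$ along a subsequence. Take $\lambda=1$, so that $\omega=O(n^{-1/2})$ and $\Lambda=O(1)$. Consider one group and one partition, and omit the group index. Then
$$L\widetilde t=L\|\Omega\|^2+2\sum_r\psi_r+\frac1{L-1}\sum_{r\ne r'}\operatorname{tr}\{(\mathcal K_r-\Omega)(\mathcal K_{r'}-\Omega)\},$$
where $\psi_r=\operatorname{tr}\{(\mathcal K_r-\Omega)\Omega\}$. By (W4), $\mathbb E\psi_r^2\le C\omega^2$.

The trace $\operatorname{tr}(\mathcal K_r\mathcal K_{r'})$ is a fixed quartic polynomial in the sixteen inner products between centered observations of the two blocks. By (B.1) and Hölder's inequality, it differs by $o(1)$ in $L^2$ from $k_rk_{r'}$. Here $k_r$ is the scalar version of $\mathcal K_r$ formed from the four signs:
$$k_r=2s_1s_2+2s_3s_4-4s_1s_2s_3s_4,\qquad\operatorname{Var}k_r\to24.$$

Centering a kernel in both arguments is an $L^2$ contraction, and the centered errors for distinct unordered pairs are orthogonal. The last term of $L\widetilde t$ is therefore $24(\Xi^2-1)+o(1)$ in $L^2$, where
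$$\Xi=(24L)^{-1/2}\sum_r(k_r-\mathbb Ek_r)\Rightarrow N(0,1).$$
Averaging over the partitions gives
$$L\bar t=L\|\Omega\|^2+\Psi_n+\frac{24}N\sum_{l=1}^N(\Xi_l^2-1)+o(1)\quad\text{in }L^2,\tag{C.1}$$
where $\Psi_n=(2/N)\sum_{l,r}\psi_{lr}$ and $\mathbb E\Psi_n^2\le Cn\omega^2$. In particular, $L\bar t$ is bounded in $L^2$.

Let $\varphi\ge0$ be even, smooth and compactly supported. We claim that $\mathbb E\Psi_n\varphi(\Xi_1)\to0$. For a given $\psi_{lr}$, write $\Xi_1=\Xi'+d$, where $d$ collects the at most four terms whose blocks meet block $(l,r)$. Then $|d|\le Cn^{-1/2}$, and $\Xi'$ is independent of $(\psi_{lr},d)$. Taylor's theorem gives
$$\mathbb E\psi_{lr}\varphi(\Xi_1)=\mathbb E(\psi_{lr}d)\,\mathbb E\varphi'(\Xi')+O(\omega/n).$$
Since $\varphi'$ is odd, $\mathbb E\varphi'(\Xi')\to0$ uniformly in $l,r$. Each of the $O(n)$ terms is thus $o(1/n)$, which proves the claim.

It follows from (C.1) that
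$$\liminf\mathbb E\{L\bar t\,\varphi(\Xi_1)\}\ge\mathbb E\{(24Z_0^2/N-24)\varphi(Z_0)\}.$$
On the other hand, $\bar t_{ii}\le n_i^2\widehat J$ and $n^3J=O(1)$. If $\widehat J/J\to_{\rm p}1$, then $L\bar t\le C_1$ with probability tending to one, for some constant $C_1$. By $L^2$ boundedness, the left side would be at most $C_1\mathbb E\varphi(Z_0)$. A nonzero $\varphi$ supported in $\{x:24x^2/N-24>C_1\}$ gives a contradiction. ∎

## Appendix D. The lower bound

### D.1 Proof of Theorem 3

Take $\lambda=1$, so that $\omega=O(1/n)$. In group 1, let $f=(s-\mathbb Es)/\operatorname{sd}(s)$. By Section B.2, $|f|\le2$ eventually and $\mathbb E(fz)\to1$. Choose $\eta=\pm w_n/\sqrt{n_1}$ with $\eta\,\mathbb E(fz^2)\le0$, and define
$$dP_1'=(1+\eta f)\,dP_1.$$
Primes denote quantities under $P_1'$.

*Step 1: the moment condition.* For every square-integrable $\varphi$,
$$|\mathbb E'\varphi-\mathbb E\varphi|\le|\eta|\operatorname{sd}(\varphi),\qquad(1-2|\eta|)\operatorname{Var}\varphi\le\operatorname{Var}'\varphi\le(1+2|\eta|)\operatorname{Var}\varphi.\tag{D.1}$$
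If $\varphi$ is a polynomial of degree at most two, then
$$\mathbb E'(\varphi-\mathbb E'\varphi)^4\le(1+2|\eta|)(K^{1/4}+|\eta|)^4(\operatorname{Var}\varphi)^2.$$
Hence $P_1'\in\mathcal Q(K+1)$ for large $n$.

*Step 2: the covariance change.* We have
$$\Sigma'-\Sigma=\eta\,\mathbb E(fY)-\eta^2\,\mathbb E(f\epsilon)\,\mathbb E(f\epsilon)^\top.$$
By the choice of sign, $u^\top(\Sigma'-\Sigma)u\le-\eta^2\{\mathbb E(fz)\}^2$. Cauchy–Schwarz gives $\|\mathbb E(fY)\|^2\le\omega$ and $\|\mathbb E(f\epsilon)\|\le1$. Therefore
$$\{1+o(1)\}\eta^4\le\|\Sigma'-\Sigma\|^2\le2\eta^2\omega+2\eta^4=O(g).\tag{D.2}$$

*Step 3: the alternative.* On the range of $\Sigma$, use the Gaussian transport map
$$A_n=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\Sigma^{-1/2},$$
and let $A_n$ be the identity on the kernel. By (D.1), $(1-2|\eta|)\Sigma\preceq\Sigma'\preceq(1+2|\eta|)\Sigma$. Thus the two matrices have the same range, and $A_n\Sigma A_n=\Sigma'$. Operator monotonicity of the square root gives
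$$(1-2|\eta|)^{1/2}I\preceq A_n\preceq(1+2|\eta|)^{1/2}I.$$

Linear maps preserve $\mathcal P(K)$. Applying $A_n$ changes $\Sigma_2$ and $\Omega_2$ by relative amounts $O(|\eta|)$ in Frobenius norm. Together with (D.2), this proves the assertions about $(P_1,A_nP_2)$.

*Step 4: testing.* The pair $(P_1',A_nP_2)$ satisfies $H_0$. Put $\varphi=\{z-\eta\mathbb E(fz)\}^2$. The choice of sign gives
$$\operatorname{sd}(\varphi)\ge|\mathbb E(f\varphi)|=|\mathbb E(fz^2)-2\eta\{\mathbb E(fz)\}^2|\ge\{2+o(1)\}|\eta|.$$
Hence $\|\Omega_1'\|\ge\operatorname{Var}'\varphi\ge\{4+o(1)\}\eta^2$. This null pair therefore has $a>0$ and $\kappa\le\eta^{-2}=n_1/w_n^2$ for large $n$.

Under $(P_1,A_nP_2)$, the log-likelihood ratio of the null pair is
$$\sum_{j=1}^{n_1}\log\{1+\eta f(X_{1j})\}=\eta\sum_jf(X_{1j})-w^2/2+o_{\rm p}(1)\Rightarrow N(-w^2/2,w^2).$$
The two-point experiment thus converges to that of $N(0,1)$ against $N(w,1)$. The Neyman–Pearson lemma in the limit experiment gives (4); see van der Vaart (1998, Chapter 15). ∎

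### D.2 Proof of Corollary 1

For (a), take $w_n^4=(n/\kappa)^{1/2}\to0$. Then $\delta/a\ge c(\kappa/n)^{1/2}\to\infty$, so the oracle test is consistent. The bound (4) equals $\alpha$.

For (b), take $w_n=w$. Then $h=\delta/a$ is bounded and eventually at least $cw^4$, with $c$ independent of $w$. The linear term in (3) has variance at most $4\delta a$, and $q_\alpha(V)\le a/\sqrt\alpha$. By Lemma A.3 and (A.2), the oracle type II error is at most
$$\mathbb P(U^*/a\le\alpha^{-1/2}-h/2)+\Phi(-\sqrt h/4)+o(1)\le Ce^{-cw^4}+o(1).$$
For sufficiently large $w$, we have $Ce^{-cw^4}<1-\Phi(w-z_{1-\alpha})$. Comparison with (4) completes the proof. ∎

## Appendix E. The upper bound

### E.1 Estimation of the reference quantile

**Lemma E.1.** We have $\widehat g/g\to_{\rm p}1$ and $\|H^o\|/\|V\|\to_{\rm p}1$. With $C$ depending only on $c_*$,
$$\mathbb E\|H-H^o\|^2\le Cg(a+g).\tag{E.1}$$
If $\|\widetilde H-H^o\|=o_{\rm p}(a)$, then $q_\beta(\widetilde H)=q_\beta(V)+o_{\rm p}(a)$ for each fixed $\beta\in(0,1)$.

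*Proof.* The U-statistic $D_i$ has mean $\|\Sigma_i\|^2$. By Lemma A.1, its variance is $O(\|\Sigma_i\|^4/n)$. This proves the assertion for $\widehat g$.

The known-mean versions $M_r^o,M_t'^o$ are independent and centered, with covariance $V$. Their linear functionals have kurtosis at most $\max(K,3)$. With $d_i=x_{ir}-\widetilde x_{ir}$,
$$M_r-M_r^o=-\sum_i(2n_i)^{-1/2}\{d_i(\widehat\mu_i-\mu_i)^\top+(\widehat\mu_i-\mu_i)d_i^\top\}.$$
Since $d_i$ is independent of $\widehat\mu_i$, this difference is centered with covariance $\mathcal D=\sum_i2\Gamma_i/(n_im)$. We have $\|\mathcal D\|\le Cg$. Independence of rows and columns gives $\mathbb E\|H-H^o\|^2\le3\{2\operatorname{tr}(V\mathcal D)+\|\mathcal D\|^2\}$, which proves (E.1).

Now rescale so that $\|V\|=1$. It suffices to consider subsequences with $\ell_r(V)\to c_r$ for each $r$. Conditioning twice, as in Lemma A.1, gives $\mathbb E\langle\Pi M_1^o,\Pi M_1'^o\rangle^4\le C$ for every orthogonal projection $\Pi$. Hence the two-sample U-statistic $\|H^o\|^2$ has mean one and variance $O(1/m)$.

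Let $\Pi$ project onto the first $k$ eigenvectors of $V$. Write $H^o=H_1+H_2$, using $\Pi$ and $I-\Pi$ respectively. Then $H_1=\mathsf M\mathsf M'^\top$, where $\mathsf M$ and $\mathsf M'$ have rows $m^{-1/2}\Pi M^o_r$ and $m^{-1/2}\Pi M'^o_t$ in these $k$ coordinates. Both $\mathsf M^\top\mathsf M$ and $\mathsf M'^\top\mathsf M'$ tend in probability to $\operatorname{diag}(c_1,\ldots,c_k)$. Thus $\ell_r(H_1)\to_{\rm p}c_r$ for $r\le k$.

For the other part,
$$\mathbb E\|H_2\|_{\rm op}^4\le\mathbb E\operatorname{tr}\{(H_2H_2^\top)^2\}\le\sum_{r>k}\ell_r(V)^4+\frac Cm\le\frac1k+\frac Cm.$$
The sum comes from terms with two distinct rows and two distinct columns. There are at most $2m^3$ other terms, each with expectation $O(m^{-4})$.

By Weyl's inequality, letting $n\to\infty$ and then $k\to\infty$ gives $\ell_r(H^o)\to_{\rm p}c_r$. The same limits hold for $\widetilde H$, and $\|\widetilde H\|\to_{\rm p}1$. Applying (W2) along almost surely convergent subsequences proves the quantile assertion. ∎

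**Lemma E.2.** For every matrix $H$ and $0<\beta\le\alpha/2$,
$$q_{\alpha-\beta}(H)\le q_\alpha(H)+C\beta\|H\|,$$
where $C$ depends only on $\alpha$.

*Proof.* Take $\|H\|=1$. A sum of independent shifted gamma variables is self-decomposable, and self-decomposable laws are unimodal (Yamazato, 1978). Thus $\zeta(H)$ has a unimodal density.

The intervals $[q_{(1+\alpha)/2},q_\alpha]$ and $[q_{\alpha/2},q_{\alpha/4}]$ have masses $(1-\alpha)/2$ and $\alpha/4$. By Chebyshev's inequality, their lengths are bounded in terms of $\alpha$. Each therefore contains a point where the density is at least some $c(\alpha)>0$. By unimodality, the same lower bound holds throughout $[q_\alpha,q_{\alpha/2}]$, which gives the claim. ∎

### E.2 Proof of Theorem 4

*Part (c).* Lemma A.2 gives $T/\delta\to_{\rm p}1$. By Lemma E.1 and $|q_\alpha(H)|\le C\|H\|$, the critical value is $O_{\rm p}(a+g)=o_{\rm p}(\delta)$.

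*Parts (b) and (d).* Pass to a subsequence on which $\delta/a$ is bounded or tends to infinity. In the second case, all the tests concerned reject with probability tending to one.

In the first case, Lemma E.1 gives $q_\alpha(H^o)=q_\alpha(V)+o_{\rm p}(a)$. If also $\kappa=o(n)$, then $T=U^o+o_{\rm p}(a)$, and the right side of (5) is $q_\alpha(V)+o_{\rm p}(a)$. By Lemma A.3 and (A.2), perturbations of size $o_{\rm p}(a)$ change the oracle decision with probability tending to zero.

*Part (a).* Put $\sigma=a+g$, and pass to a subsequence with $(g/\sigma)^{1/4}\to t\in[0,1]$. If $t=0$, part (b) applies. Suppose that $t>0$, and put $\beta=\alpha t/4$. All constants below depend only on $\alpha$ and $c_*$.

By Lemma A.2, (E.1) and Markov's inequality, for large $n$ the event
$$|T-U^o|\le C_1t^{3/2}\sigma,\qquad\|H-H^o\|\le C_1t^{3/2}\sigma$$
has probability at least $1-\beta$. Intersect it with the event that $\sqrt2\|H^o\|/a$ and $\widehat g/g$ lie in $[3/4,2]$. The resulting event $\mathcal E$ has probability at least $1-\beta-o(1)$.

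Use the same normal variables in $\zeta(H)$ and $\zeta(H^o)$. Mirsky's inequality states that $\sum_r\{\ell_r(H)-\ell_r(H^o)\}^2\le\|H-H^o\|^2$. The difference therefore has conditional variance at most $2\|H-H^o\|^2$. On $\mathcal E$, Chebyshev's inequality and Lemma E.2 give
$$q_{\alpha-\beta}(H^o)\le q_{\alpha-2\beta}(H)+\sqrt{2/\beta}\,\|H-H^o\|\le q_\alpha(H)+C_2t\sigma.$$

Next, $\widehat a+\widehat g\ge c\sigma$ on $\mathcal E$. If $\sqrt2C_1t^{3/2}\le1/4$, the triangle inequality gives this with $c=1/2$. Otherwise $t$ is bounded below by a constant, and $\widehat g\ge c\sigma$. It follows that
$$\widehat g^{1/4}(\widehat a+\widehat g)^{3/4}\ge c_3t\sigma.$$

Take $C_0=(C_1+C_2)/c_3$. On $\mathcal E$, rejection then implies $U^o>q_{\alpha-\beta}(H^o)$. By Lemma E.1, (W1) and (A.2), the probability of this last event tends to $\alpha-\beta$. Adding $\mathbb P(\mathcal E^c)$ proves (a). ∎

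## Appendix F. Proof of Proposition 2

*Part (a).* Polynomials of degree two in independent signs and Gaussian variables satisfy $\|f\|_4\le3\|f\|_2$ (O'Donnell, 2014, Chapters 9 and 11). This gives $K=81$.

For symmetric $A$, we have $\operatorname{Var}(\epsilon^\top A\epsilon)=4\|A\nu\|^2+2\|A\|^2$. The eigenvalues of $\Omega$ are therefore $4\theta+2$, $2\theta+2$ and $2$, with multiplicities $1$, $p-1$ and $p(p-1)/2$. Hence
$$\|\Omega\|\sim2\theta\sqrt p,\qquad\operatorname{tr}\Omega=(p+1)(2\theta+p),\qquad\|\Sigma\|\sim\lambda=\theta+1,\qquad\gamma\sim4/\theta.$$
These formulas prove (a). By (W1) and (W2), $U^o/a\Rightarrow Z_0$. For the remaining parts, rescale so that $\lambda=1$.

*Part (b).* The case $\tau=0$ follows from Lemma A.2. Otherwise (B.2) applies with $r_0=1$. Since $n\gamma\asymp n/(\kappa\sqrt p)\to0$, we have $E_n=o_{\rm p}(1)$. With $G_\pm=(G_1\pm G_2)/\sqrt2$, the polynomial in (B.2) equals
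$$(G_1^2-G_2^2)^2-4(G_1^2+G_2^2)+4=4(G_+^2-1)(G_-^2-1).$$

The features are functions of $\nu+\xi\mathsf Z$, which is independent of $\xi$. Thus $U^o$ is independent of the labels, whereas $G_i=n^{-1/2}\sum_j\xi_{ij}+o_{\rm p}(1)$. Finally, $1/(n^2a)\sim\kappa/(2\sqrt2n)$. This proves the limit for finite $\tau$.

If $\kappa/n\to\infty$, then $n^2q_\alpha(V)\to0$ and $n^2T\Rightarrow4(Z_1^2-1)(Z_2^2-1)$. This continuous limit is positive with probability $\pi_0^2+(1-\pi_0)^2$.

*Parts (c) and (d).* In both cases $n\omega^2\to0$, so (C.1) reduces to
$$L_i\bar t_{ii}=\frac{24}N\sum_{l=1}^N(\Xi_{il}^2-1)+o_{\rm p}(1).$$
Each block meets at most $4N$ others. The central limit theorem for bounded variables with a dependency graph of bounded degree therefore applies (Janson, 1988). Every subsequential limit of $(\Xi_{i1},\ldots,\Xi_{iN})$ is Gaussian with unit variances, so the limits of $L_i\bar t_{ii}$ have no atoms. Consequently,
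$$\lim_{x\downarrow0}\limsup_n\mathbb P(\widehat R>0,\ n^3\widehat J<x)=0.\tag{F.1}$$
By (W4), also $\widehat J=O_{\rm p}(n^{-3})$, and $\widehat R\le\widehat J/(n-1)$. Multiplying the second sample by $(1+\eta_n)^{1/2}$ multiplies each $\bar t_{ij}$ by a factor tending to one, so these statements persist.

In (c), $b\asymp n^{-1}$ and $g\asymp n^{-2}$. Hence $B/b\to_{\rm p}1$ and $B^2/\widehat J\to_{\rm p}\infty$. An $F$ quantile with degrees of freedom $d_1\to\infty$ and $d_2/d_1\to\infty$ equals $1+\sqrt{2/d_1}\{z_{1-\alpha}+o(1)\}$. Rejection thus requires $\widehat R>0$ and
$$T>(2\widehat J)^{1/2}\{z_{1-\alpha}+o_{\rm p}(1)\}.$$
Lemma A.2 gives $T=O_{\rm p}(n^{-1}p^{-1/2}+n^{-2}+\eta_n^2)=o_{\rm p}(n^{-3/2})$. Since $z_{1-\alpha}>0$, (F.1) shows that the rejection probability tends to zero.

In (d), $b\asymp n^{-7/4}$, $a\asymp n^{-15/8}$ and $g\asymp n^{-2}$. Hence $B/b\to_{\rm p}1$ and $F\to_{\rm p}1$. On $\{\widehat R>0\}$, we have $B^2/\widehat J\to_{\rm p}0$ by (F.1), while $B^2/\widehat R\to_{\rm p}\infty$.

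As $d\to0$, the Laplace transform $(1+2t/d)^{-d/2}$ of $\chi_d^2/d$ tends to one. The estimated $F$ quantile therefore tends to zero. Up to an event of vanishing probability, the test rejects exactly when $\widehat R>0$. For $N=1$, independence of the groups gives
$$\mathbb P(\widehat R>0)=1-\mathbb P(\bar t_{11}\le0)\,\mathbb P(\bar t_{22}\le0)\to1-\pi_0^2.\qquad∎$$
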